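# Low Regret with Little Memory Forces an Approximate Hilbert Space Embedding

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dekel, Shalev-Shwartz and Singer obtained a memory-efficient predictor for context trees by embedding the trees in a Hilbert space. We prove a converse for every comparison class on a finite set of contexts. Suppose that a predictor with $S\ge\ln T$ bits of memory has regret at most $R$, with probability at least one half, on every sequence of length $T$. Then, for each empirical distribution of contexts, there is an embedding in which the margin Perceptron has regret $O(\sqrt S\,(R+\sqrt T)\log^{5/2}T)$. The factor $\sqrt S$ is optimal up to logarithms. For contexts of $n$ bits, it follows that regret $\mathrm{poly}(n,\log T)\sqrt T$ at all horizons with $\mathrm{poly}(n,\log T)$ memory requires an exact embedding of norm $\mathrm{poly}(n)$. This condition is also sufficient when the competitors' margins are bounded away from $\pm1$ and random bits are free. As an application, for $\ln T\le S\le T$, the optimal expected regret against finite-state predictors with $2\lceil\log_2T\rceil+2$ states is $T/\sqrt S$, up to powers of $\log T$.**

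***Index Terms*— online learning, bounded memory, Perceptron, factorization norm, context trees, finite-state predictors**

## I. Introduction

A universal predictor tries to guess the symbols of an arbitrary sequence almost as well as the best member of a comparison class [2], [3]. The general-purpose solutions either keep a weight for every competitor or keep the whole sequence. Both are infeasible when the class is large and the sequence is long.

For context trees, Dekel, Shalev-Shwartz and Singer [1] found another route. They represented trees and histories as vectors in a Hilbert space, and then ran a Perceptron on shortened feature vectors. Memory is saved because a linear predictor tolerates a coarse version of its features. This raises a basic question: is the embedding one technique among many, or does *every* class that can be predicted with little memory have one? We show that, when performance is measured by regret, an embedding is unavoidable.

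Memory-limited prediction and compression have been studied for particular classes [4], [5]. For $N$ unstructured experts and $S$ bits, Srinivas et al. [6] proved a regret lower bound of order $\sqrt{NT/S}$. Peng and Rubinstein [7] matched it up to logarithms and asked what happens for structured classes.

A second line of work concerns random examples. It includes connections to statistical queries [12], [13] and lower bounds for detecting planted structure [10], [11]. The closest result we know is due to Garg, Kothari, Liu and Raz [9], who build on [8]. They show that learning an $n$-bit parity from labels of bias $\theta$ takes $\Omega(n^2/\theta)$ bits or exponentially many examples. They extend this to matrices with strong extractor properties, and conjecture that the dependence on $1/\theta$ is quadratic. Our converse needs that quadratic dependence, and needs it under a purely spectral assumption.

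We now define the setting. Let $\mathcal Z$ be a finite set of *contexts*. A context may be a window of recent symbols or any other side information. On round $t$ the predictor sees $z_t\in\mathcal Z$, outputs a margin $p_t\in[-1,1]$, and then sees a symbol $x_t\in\{-1,+1\}$. As in [1], a margin stands for a randomized guess that errs with probability $(1-x_tp_t)/2$. A *comparison class* is a nonempty set $\mathcal C$ of functions $f:\mathcal Z\to[-1,1]$, and

$$\mathrm{Reg}=\frac12\Big(\sup_{f\in\mathcal C}\sum_{t=1}^Tx_tf(z_t)-\sum_{t=1}^Tx_tp_t\Big).$$

An *$S$-bit predictor* has a state $V_t\in\{0,1\}^S$, with $V_0$ fixed. Its margin $p_t$ is a function of $(V_{t-1},z_t)$, and $V_t$ is a function of $(V_{t-1},z_t,x_t)$. These functions may depend arbitrarily on $t$, on $T$, and on a random string $\omega$ that is independent of the data. Neither computation nor the storage of $\omega$ is charged.

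For $R\ge0$, a predictor *has regret $R$* if $\mathbb P_\omega(\mathrm{Reg}\le R)\ge1/2$ for every fixed sequence. It *has expected regret $R$* if $\mathbb E_\omega\mathrm{Reg}\le R$ for every fixed sequence.

An *exact embedding of norm $U$* consists of vectors $\phi(z)$ and $g_f$ in a Hilbert space such that, for all $f\in\mathcal C$ and $z\in\mathcal Z$,

$$f(z)=\langle g_f,\phi(z)\rangle,\qquad\|\phi(z)\|\le1,\qquad\|g_f\|\le U .$$

The infimum of such $U$ is the factorization norm $\gamma_2(\mathcal C)$ [14]. Throughout, $T\ge16$ and $L=\ln T$. The letters $c,C,C_1,C_2$ denote positive absolute constants.

### Main Results

Sec. II treats the easy direction. Given an exact embedding of norm $U\ge1$ and a fixed $\eta\in(0,1)$, a sketched Perceptron has regret $3U\sqrt T$ against the scaled class $(1-\eta)\mathcal C$ and uses $O(U^2\log^2(UT))$ bits. This combines standard tools.

Sec. III contains the technical core. It shows that $S\ge L$ bits do not suffice to exploit a bias of order $1/(\sqrt S L^{5/2})$ toward an unknown member of a sufficiently spread-out family of functions.

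Sec. IV proves the main theorem. If an $S$-bit predictor with $S\ge L$ has regret $R$, then for every distribution $\mu$ on $\mathcal Z$ there are vectors $\phi(z)$ and $g_f$ with $\mathbb E_\mu\|\phi\|^2\le1$ and

$$T\,\mathbb E_\mu\big|f-\langle g_f,\phi\rangle\big|+\sqrt T\,\|g_f\|\;\le\;C\sqrt S\,L^{5/2}(R+\sqrt T)\qquad\text{for all }f\in\mathcal C.\tag{1}$$

The two terms on the left are the approximation and estimation terms in the regret bound of a linear predictor. A variant holds for expected regret. When $T\ge|\mathcal Z|^2$, the embedding can be made exact and independent of $\mu$, which gives

$$R+\sqrt T\;\ge\;\frac{\gamma_2(\mathcal C)}{5CL^{5/2}}\sqrt{\frac TS}\,.\tag{2}$$

Together with Sec. II, this characterizes, up to polynomial factors, the classes with margins bounded away from $\pm1$ that admit square-root regret with little memory.

Sec. V applies these results to context trees, finite-state predictors and majority votes. It also shows that the power of $S$ in Eq. (1) cannot be lowered.

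## II. From Hilbert Spaces to Memory-Efficient Predictors

The *margin Perceptron* with step size $\rho>0$ receives vectors $\phi_1,\phi_2,\dots$ and starts from $v_1=0$. Its output $p_t$ is $\langle v_t,\phi_t\rangle$ clipped to $[-1,1]$. It sets $v_{t+1}=v_t+\rho x_t\phi_t$ if $x_t\langle v_t,\phi_t\rangle<1$, and $v_{t+1}=v_t$ otherwise. The following is the usual bound for online gradient descent [18]. A proof appears in the appendix.

**Lemma 1** *For every vector $u$,*

$$\sum_t(1-x_tp_t)\le\sum_t\big[1-x_t\langle u,\phi_t\rangle\big]_++\frac{\|u\|^2}{2\rho}+\frac\rho2\sum_t\|\phi_t\|^2 .$$

To save memory we project the features at random, following Arriaga and Vempala [17].

**Theorem 2** *Let $\mathcal C$ have an exact embedding of norm $U\ge1$, and let $\eta\in(0,1)$. There is a predictor with $O(U^2\eta^{-2}\log^2(UT/\eta))$ bits whose regret against $(1-\eta)\mathcal C$, on every fixed sequence, is at most $3U\sqrt T$ with probability at least $1-1/T$.*

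*Proof:* We may assume that the Hilbert space has finite dimension. Let $G$ be a matrix with $k$ rows and independent $N(0,1/k)$ entries. The Johnson–Lindenstrauss inequality states that, for fixed $a,b$ and $0<\zeta\le1/2$,

$$|\langle Ga,Gb\rangle-\langle a,b\rangle|\le\zeta\|a\|\|b\|\tag{3}$$

with probability at least $1-4e^{-k\zeta^2/8}$.

Let $\psi(z)$ be $G\phi(z)$ with its coordinates rounded toward zero to multiples of $1/(kT)$, except that $\psi(z)=0$ if $\|G\phi(z)\|>2$. Run the margin Perceptron on $\psi(z_t)$ with $\rho=U/\sqrt T$. Storing $v_t/\rho$ takes $O(k\log(kT))$ bits.

Fix a sequence and put $m=\sum_tx_t\phi(z_t)$. Let $g$ maximize $\langle g,m\rangle$ subject to $\|g\|\le U$ and $\max_z|\langle g,\phi(z)\rangle|\le1$, and call the maximum $A$. Every $g_f$ and every unit vector is feasible. Hence $A\ge\sup_f\sum_tx_tf(z_t)$ and $A\ge\|m\|$.

Take $\zeta=\eta/(2U)$. For a suitable $k=O(U^2\eta^{-2}L)$, with probability at least $1-1/T$, Eq. (3) holds for all the pairs $(g,g)$, $(g,m)$, $(g,\phi(z_t))$ and $(\phi(z_t),\phi(z_t))$. On this event $\|G\phi(z_t)\|\le2$. Moreover, $u=(1-\eta/2)Gg$ satisfies $\|u\|\le2U$, $|\langle u,G\phi(z_t)\rangle|\le1$, and

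$$\sum_tx_t\langle u,G\phi(z_t)\rangle\ge(1-\eta/2)(A-\eta\|m\|/2)\ge(1-\eta)A .$$

Rounding moves each feature vector by at most $1/T$. The total hinge loss of $u$ is therefore at most $T-(1-\eta)A+2U$. Lemma 1 gives $\sum_tx_tp_t\ge(1-\eta)A-6U\sqrt T$. ∎

## III. Weak Signals and Bounded Memory

Fix a distribution $\mu$ on $\mathcal Z$ and write $\langle f,w\rangle_\mu=\mathbb E_\mu[fw]$. A *signal family* is a finite list of functions $w_i:\mathcal Z\to[-1,1]$ together with a distribution $\pi$ on the indices. Its *coherence* is

$$\lambda=\max_{\|\psi\|_\mu\le1}\;\sum_i\pi_i\langle w_i,\psi\rangle_\mu^2 .$$

For example, $N$ orthonormal functions with uniform $\pi$ have coherence $1/N$. For functions of the index, write $\langle u,h\rangle_\pi=\sum_i\pi_iu(i)h(i)$. An operator and its adjoint have the same norm, so

$$\mathbb E_{z\sim\mu}\Big(\sum_i\pi_ih(i)w_i(z)\Big)^2\le\lambda\|h\|_\pi^2\qquad\text{for every }h.\tag{4}$$

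We compare two experiments. In the *null experiment*, denoted by $\mathbb P_0$ and $\mathbb E_0$, the examples $(z_t,x_t)$ are independent, $z_t\sim\mu$, and $x_t$ is a fair sign independent of $z_t$. In the *planted experiment*, a hidden index $i\sim\pi$ is drawn first. Given $i$, the examples are independent, with $z_t\sim\mu$ and $\mathbb E[x_t\mid z_t,i]=\theta w_i(z_t)$.

Let $P_t:\mathcal Z\to[-1,1]$ be the rule that the predictor holds before it sees $z_t$, so that $p_t=P_t(z_t)$. Its total correlation with the hidden signal is

$$D=\sum_{t=1}^T|\langle P_t,w_i\rangle_\mu| .$$

**Theorem 3** *There is an absolute constant $c\in(0,1/12]$ with the following property. Let $S\ge L$ and*

$$\theta=\frac{c}{\sqrt S\,L^{5/2}} .\tag{5}$$

*For every $S$-bit predictor and every signal family of coherence $\lambda$, the planted experiment, extended by auxiliary coins, has an event $E$ such that*

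$$\mathbb P(E^c)\le\lambda T+T^{-2}\qquad\text{and}\qquad\mathbb E[\mathbf 1_ED]\le2T\sqrt\lambda .$$

*Consequently,*

$$\mathbb E\sum_tx_tp_t\le\theta T\big(2\sqrt\lambda+\lambda T+T^{-2}\big).\tag{6}$$

The proof uses two lemmas about the null experiment. In both of them,

$$u_t(i)=A_t(i)\,x_tw_i(z_t),$$

where $A_t(i)\in[0,2]$ is determined by the first $t-1$ examples. The set $I\subseteq\{1,\dots,T\}$ is a fixed interval. A *test* is a function $h$ from the indices to $[0,1]$, and its *mass* is $q(h)=\sum_i\pi_ih(i)$.

**Lemma 4** *With probability at least $1-T^{-3}$, every test $h$ of mass $q\ge T^{-3}$ satisfies*

$$\sum_{t\in I}\langle u_t,h\rangle_\pi^2\le C_1L^3\big(\lambda|I|q+q^2\big).$$

This bound holds for all tests at once and does not involve $S$. For that reason, choosing a test with $S$ bits of hindsight costs only a factor of $\sqrt S$.

**Lemma 5** *Let $S\ge L$. Let $h$ be a random test that depends arbitrarily on the examples and takes its values in a fixed set of at most $2^S$ tests. With $q=\mathbb E_0\,q(h)$,*

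$$\mathbb E_0\sum_{t\in I}\langle u_t,h\rangle_\pi\le C_2\sqrt S\,L^{3/2}\big(\sqrt{\lambda|I|q}+q\big)+6|I|T^{-3}.$$

Both lemmas are proved in the appendix. To prove the theorem, we discard probability mass whenever the state makes the hidden index too likely. This kind of truncation is due to Raz [8]. We account for the discarded mass through an exact identity at the *last* time of truncation.

*Proof of Theorem 3:* It suffices to treat each value of $\omega$ separately, so assume that the predictor is deterministic.

*Step 1: truncation.* For states of positive null probability, define $a_0=1$ and

$$b_t(v,i)=\mathbb E_0\big[a_{t-1}(V_{t-1},i)\,(1+\theta x_tw_i(z_t))\;\big|\;V_t=v\big],\qquad a_t=\min\{2,b_t\},\qquad d_t=b_t-a_t .$$

Since $\theta<1$, all $a_t$ and $b_t$ are positive. In the planted experiment, mark the run after round $t$ with probability $d_t(V_t,i)/b_t(V_t,i)$. Marking has no effect on the predictor. Let $E_t$ be the event that no mark is made in the first $t$ rounds, and let $E=E_T$.

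The likelihood ratio of one example is $1+\theta x_tw_i(z_t)$. Induction on $t$ therefore gives

$$\mathbb P(V_t=v,\;E_t\mid i)=a_t(v,i)\,\mathbb P_0(V_t=v),$$

and the same identity with $E_{t-1}$ on the left and $b_t$ on the right. The rule $P_t$ is determined by $V_{t-1}$ and has $\|P_t\|_\mu\le1$, so

$$\mathbb E\big[\mathbf 1_{E_{t-1}}|\langle P_t,w_i\rangle_\mu|\big]\le2\,\mathbb E_0\sum_i\pi_i|\langle P_t,w_i\rangle_\mu|\le2\sqrt\lambda .$$

Summing over $t$ bounds $\mathbb E[\mathbf 1_ED]$ as claimed. The same identities show that

$$\mathbb P(E^c)=\sum_i\pi_i\,\mathbb E_0M_T(i),\qquad\text{where }M_t(i)=\sum_{s\le t}d_s(V_s,i).$$

We bound this quantity within the null experiment.

*Step 2: the last truncation.* Put $u_t(i)=a_{t-1}(V_{t-1},i)\,x_tw_i(z_t)$ and $Y_t(i)=\sum_{s\le t}u_s(i)$. We claim that

$$a_t(V_t,i)=\mathbb E_0\big[1+\theta Y_t(i)-M_t(i)\;\big|\;V_t\big].\tag{7}$$

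This is clear for $t=0$. Suppose that it holds for $t-1$. Example $t$ is independent of the past, so the conditional mean of $1+\theta Y_t(i)-M_{t-1}(i)$ given $(V_{t-1},z_t,x_t)$ is $a_{t-1}(V_{t-1},i)(1+\theta x_tw_i(z_t))$. The state $V_t$ is a function of this triple, so the conditional mean given $V_t$ is $b_t(V_t,i)$. Subtracting $d_t(V_t,i)$ proves Eq. (7).

Let $\tau_i$ be the last $t\le T$ with $d_t(V_t,i)>0$, and let $\tau_i=0$ if there is none. For $t\ge1$, the event $\{\tau_i=t\}$ is determined by $V_t$ and the examples after round $t$. Given $V_t$, it is thus independent of the first $t$ examples. On this event $a_t(V_t,i)=2$ and $M_t(i)=M_T(i)$. Eq. (7) gives

$$\mathbb E_0\big[\mathbf 1_{\{\tau_i=t\}}\big(1+\theta Y_t(i)-M_T(i)\big)\big]=2\,\mathbb P_0(\tau_i=t).$$

Sum over $t\ge1$ and average over $i$, noting that $Y_{\tau_i}(i)=M_T(i)=0$ when $\tau_i=0$. With $r=\sum_i\pi_i\mathbb P_0(\tau_i\ge1)$, we obtain

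$$\mathbb P(E^c)+r=\theta\sum_i\pi_i\,\mathbb E_0Y_{\tau_i}(i).\tag{8}$$

*Step 3: the memory bound.* For $j\ge0$ and an odd multiple $k\le T$ of $2^j$, call $I=\{k-2^j+1,\dots,k\}$ an interval of level $j$. Let $F_I(i)$ be the event $\{k\le\tau_i<k+2^j\}$. By the binary expansion of $\tau_i$, the set $\{1,\dots,\tau_i\}$ is the disjoint union of the intervals $I$ for which $F_I(i)$ occurs.

The event $F_I(i)$ is determined by $V_k$ and the examples after round $k$. Define the random test $h_I(i)=\mathbb P_0(F_I(i)\mid V_k)$. Conditioning on the first $k$ examples in each term gives

$$\sum_i\pi_i\,\mathbb E_0Y_{\tau_i}(i)=\sum_I\mathbb E_0\sum_{t\in I}\langle u_t,h_I\rangle_\pi .$$

Each $h_I$ is a function of $V_k$, so it takes at most $2^S$ values and Lemma 5 applies. Let $q_I=\mathbb E_0\,q(h_I)$. Within one level, the events $F_I(i)$ are disjoint and imply $\tau_i\ge1$. Thus, within one level, $\sum_Iq_I\le r$ and $\sum_I|I|\le T$. The Cauchy–Schwarz inequality then gives $\sum_I\sqrt{\lambda|I|q_I}\le\sqrt{\lambda Tr}$.

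There are at most $2L$ levels, so Eq. (8) yields

$$\mathbb P(E^c)+r\le2L\theta\Big(C_2\sqrt S\,L^{3/2}\big(\sqrt{\lambda Tr}+r\big)+6T^{-2}\Big).$$

With $c=\min\{1/(4C_2),1/12\}$, the right side is at most

$$\tfrac12\sqrt{\lambda Tr}+\tfrac12r+T^{-2}\le\tfrac14\lambda T+\tfrac34r+T^{-2}.$$

This proves the bound on $\mathbb P(E^c)$. Finally, $\mathbb E\sum_tx_tp_t=\theta\,\mathbb E\sum_t\langle P_t,w_i\rangle_\mu\le\theta\,\mathbb ED$, and $D\le T$. Eq. (6) follows. ∎

## IV. From Memory-Efficient Predictors to Hilbert Spaces

We can now state the main theorem.

**Theorem 6** *Let $\mathcal C$ be any comparison class, let $S\ge L$, and let $\mu$ be any distribution on $\mathcal Z$.*

*(a) If some $S$-bit predictor has regret $R$, then there are vectors $\phi(z)$ and $g_f$ in a Hilbert space with $\mathbb E_\mu\|\phi\|^2\le1$ such that, for all $f\in\mathcal C$,*

$$T\,\mathbb E_\mu|f-\langle g_f,\phi\rangle|+\sqrt T\,\|g_f\|\le\Delta,\qquad\text{where }\Delta=C\sqrt S\,L^{5/2}(R+\sqrt T).$$

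*(b) If some $S$-bit predictor has expected regret $R$, then there are vectors $\phi(z)$ and $g_f$ with $\mathbb E_\mu\|\phi\|^2\le1$ such that, for all $f\in\mathcal C$,*

$$T\,\mathbb E_\mu|f-\langle g_f,\phi\rangle|+\|g_f\|^2\le C\sqrt S\,L^{5/2}(R+1).$$

The link to Sec. III is a duality. A *labeled family* is a signal family in which each index $i$ also carries a competitor $f_i\in\mathcal C$, with repetitions allowed. Its *correlation* is $\kappa=\sum_i\pi_i\langle f_i,w_i\rangle_\mu$. The next lemma, proved in the appendix, says that a family of high correlation and low coherence is the only obstacle to an embedding. Related dualities underlie lower bounds for statistical queries [16] and for local privacy [15].

**Lemma 7** *Let $\alpha,\Gamma>0$, and suppose that every labeled family satisfies $\kappa\le\alpha+\Gamma\lambda$. Then there are vectors $\phi(z)$ and $g_f$ with $\mathbb E_\mu\|\phi\|^2\le1$ and*

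$$\mathbb E_\mu|f-\langle g_f,\phi\rangle|+\frac{\|g_f\|^2}{4\Gamma}\le\alpha\qquad\text{for all }f\in\mathcal C.$$

*Proof of Theorem 6:* Let $\theta$ be as in Eq. (5). The planted sequence is independent of $\omega$, so the predictor's guarantee applies to it.

We begin with part (b). In the planted experiment of a labeled family, $\mathbb E\sum_tx_tf_i(z_t)=\theta T\kappa$. Eq. (6) therefore gives

$$2R\ge\theta T\big(\kappa-2\sqrt\lambda-\lambda T-T^{-2}\big).\tag{9}$$

Since $2\sqrt\lambda\le\lambda T+1/T$ and $\theta\le1$, we get $\kappa\le2(R+1)/(\theta T)+2T\lambda$. Lemma 7 then gives

$$T\,\mathbb E_\mu|f-\langle g_f,\phi\rangle|+\|g_f\|^2/8\le2(R+1)/\theta,$$

which proves (b).

For part (a), put $\lambda_0=1/(10T)$ and $\delta=(2R+14\sqrt T)/(\theta T)$. We first show that every labeled family satisfies

$$\lambda\le\lambda_0\quad\Longrightarrow\quad\min_i\,\langle f_i,w_i\rangle_\mu\le\delta .\tag{10}$$

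In the planted experiment, let

$$W=\sum_t\Big(x_t\big(f_i(z_t)-p_t\big)-\theta\langle f_i-P_t,w_i\rangle_\mu\Big).$$

Given $i$ and $\omega$, the summands are martingale differences of variance at most $4$. Hence $\mathbb P(|W|>7\sqrt T)<0.1$. By Theorem 3 and Markov's inequality, $\mathbb P(E^c)<0.11$ and $\mathbb P(E,\,D>7\sqrt T)<0.1$. Also, $\mathbb P(\mathrm{Reg}>R)\le1/2$. Some outcome avoids all four events, and for that outcome

$$2R\ge\sum_tx_t\big(f_i(z_t)-p_t\big)\ge\theta T\langle f_i,w_i\rangle_\mu-\theta D-|W|\ge\theta T\langle f_i,w_i\rangle_\mu-14\sqrt T .$$

This proves Eq. (10).

Next we pass from the minimum to the mean. Suppose that $\lambda\le\lambda_0$. For $s>0$, let $\sigma(s)$ be the $\pi$-mass of the indices with $\langle f_i,w_i\rangle_\mu>s$. If $\sigma(s)>0$, keep only these indices, renormalize $\pi$, and multiply each $w_i$ by $\sqrt{\sigma(s)}$. The new family has coherence at most $\lambda_0$, so Eq. (10) gives $s\sqrt{\sigma(s)}\le\delta$. Therefore

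$$\kappa\le\int_0^\infty\min\{1,\delta^2/s^2\}\,ds=2\delta .$$

If $\lambda>\lambda_0$, multiplying all the signals by $\sqrt{\lambda_0/\lambda}$ shows that $\kappa\le2\delta\sqrt{\lambda/\lambda_0}\le2\delta\lambda/\lambda_0$. Thus every labeled family satisfies

$$\kappa\le2\delta+20\,\delta T\lambda .\tag{11}$$

Lemma 7 now gives approximation error at most $2\delta$ and $\|g_f\|^2\le160\,\delta^2T$. The left side in (a) is then at most $15\,\delta T$, as required. ∎

Part (a) says that a linear predictor nearly reproduces the guarantee of any predictor with small memory.

**Corollary 8** *In the setting of Theorem 6(a), the margin Perceptron with features $\phi$ and step size $\Delta/T$ has $\mathrm{Reg}\le\Delta$ on every sequence of length $T$ whose contexts have empirical distribution $\mu$.*

*Proof:* We have $[1-x\langle g_f,\phi(z)\rangle]_+\le1-xf(z)+|f(z)-\langle g_f,\phi(z)\rangle|$. The last terms sum to at most $\Delta$ over the sequence. Since $\|g_f\|^2\le\Delta^2/T$ and $\sum_t\|\phi(z_t)\|^2\le T$, Lemma 1 gives $2\,\mathrm{Reg}\le2\Delta$. ∎

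For long horizons, both the approximation error and the dependence on $\mu$ can be removed.

**Theorem 9** *If $T\ge|\mathcal Z|^2$, $S\ge L$, and some $S$-bit predictor has regret $R$, then $\gamma_2(\mathcal C)\le5\Delta/\sqrt T$. Equivalently, Eq. (2) holds.*

*Proof:* Let $U=\Delta/\sqrt T$. Given $\mu$, apply Theorem 6(a) to the average of $\mu$ and the uniform distribution. Then $\mathbb E_\mu\|\phi\|^2\le2$ and $\|g_f\|\le U$. The residual $e_f=f-\langle g_f,\phi\rangle$ satisfies $\sum_z|e_f(z)|\le2|\mathcal Z|\Delta/T\le2U$.

Append to $\phi(z)$ the standard basis vector of $\mathbb R^{\mathcal Z}$ indexed by $z$, and append $e_f$ to $g_f$. The representation is now exact, with $\|g_f\|^2\le5U^2$ and $\mathbb E_\mu\|\phi\|^2\le3$.

Consider the set of vectors $(\|\phi(z)\|^2)_{z\in\mathcal Z}$ that arise from exact representations with all $\|g_f\|^2\le5U^2$. This set is convex, because two representations combine into the features $(\sqrt s\,\phi,\sqrt{1-s}\,\phi')$ and the weights $(\sqrt s\,g_f,\sqrt{1-s}\,g'_f)$. It must meet $(-\infty,4)^{\mathcal Z}$. Otherwise a separating hyperplane would give a distribution $\mu$ under which all its members have mean at least $4$. Rescaling such a representation gives $\gamma_2(\mathcal C)\le2\sqrt5\,U\le5U$. ∎

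Let $\mathcal C_1,\mathcal C_2,\dots$ be classes such that $\mathcal C_n$ has at most $2^n$ contexts. Call them *memory-efficiently predictable* if there is a polynomial $Q$ such that, for all $n$ and $T$, some predictor with at most $Q(n,\log T)$ bits has regret $Q(n,\log T)\sqrt T$ against $\mathcal C_n$.

**Corollary 10** *Fix $\eta\in(0,1)$. The classes $(1-\eta)\mathcal C_n$ are memory-efficiently predictable if and only if $\gamma_2(\mathcal C_n)$ is bounded by a polynomial in $n$. The "only if" direction also holds for $\eta=0$.*

*Proof:* Sufficiency is Theorem 2. For necessity, apply Theorem 9 with $T=16\cdot4^n$, padding the memory to at least $L$ bits. Then use $\gamma_2((1-\eta)\mathcal C_n)=(1-\eta)\gamma_2(\mathcal C_n)$. ∎

## V. Context Trees, Finite-State Predictors and Majority Votes

We first consider individual sequences without side information. Here a competitor's margin is a function of the past symbols, while the predictor knows about the past only what it keeps in its $S$ bits.

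A context tree assigns margins to a suffix-closed set of strings, and predicts with the longest suffix of the past that lies in this set. A finite-state predictor [2] is a deterministic automaton that reads the symbols and attaches a margin to each state. The two models have very different memory requirements.

**Theorem 11** *Fix $b\in[1/2,1]$ and let $T\ge256$.*

*(a) If $b<1$, then $O(m^2\log^2(mT))$ bits suffice for regret $O(m\sqrt T)$, and for expected regret $O(m\sqrt T)$, against all context trees with at most $m$ nodes and margins in $[-b,b]$.*

*(b) Let $m\ge2\lceil\log_2T\rceil+2$ and $L\le S\le T$. The optimal expected regret of an $S$-bit predictor against all $m$-state predictors with margins $\pm b$ lies between*

$$\Omega\Big(\frac{T}{\sqrt S\,L^{7/2}}\Big)\qquad\text{and}\qquad O\Big(T\sqrt{\frac{m\ln m}{S}}\Big).$$

*Proof:* For (a), keep the last $m-1$ symbols as the context, and use the embedding of [1] without decay. The vector $\phi(z)$ equals $1/\sqrt m$ on the suffixes of $z$ and zero elsewhere. A tree with margins in $[-1,1]$ gives each node the weight $\sqrt m$ times the difference between its margin and its parent's, where the root's parent has margin zero. This is an exact embedding of norm $2m$. Apply Theorem 2 with $\eta=1-b$. Its failure event adds at most $1$ to the expected regret.

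For the upper bound in (b), cut the sequence into blocks of $S$ symbols and store the current block. Within each block, run exponential weights over all automata and all starting states, recomputing the weights from the stored symbols. With $N$ experts, this method has regret at most $\sqrt{(B/2)\ln N}$ on a block of length $B$ [3, Thm. 2.2]. Here $N\le m^{2m+1}2^m$, and there are at most $2T/S$ blocks.

For the lower bound, let $n=\lceil\log_2T\rceil$ and $T'=\lfloor T/(n+1)\rfloor\ge16$. Let $\mu$ be uniform on $\{-1,+1\}^n$. Take the $2^n$ parity functions as signals, with uniform $\pi$, so that $\lambda=2^{-n}$. Draw $T'$ planted examples, with $\theta$ given by Eq. (5) for horizon $T'$. Write each example as its $n$ context symbols followed by $x_t$, and pad the sequence with fair signs.

An $S$-bit predictor for this sequence induces an $S$-bit predictor for the examples. At every position other than the $T'$ labels, the product of the symbol and any margin has mean zero. By Eq. (6), the predictor's expected sum of these products is at most

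$$\theta T'\big(\tfrac18+\tfrac19+\tfrac1{256}\big)\le\theta T'/4 .$$

An automaton with $2(n+1)$ states can track the position within an example and the running value of the hidden parity. Its expected sum is $b\,\theta T'$. The expected regret is thus at least $\theta T'/8$. ∎

With $m=2\lceil\log_2T\rceil+2$ and $b=1/2$, an expected regret of $\sqrt T\,\mathrm{polylog}\,T$ therefore takes $\mathrm{polylog}\,T$ bits for context trees and $T/\mathrm{polylog}\,T$ bits for automata.

We return to contexts given as side information. The next result shows that having a large margin is much weaker than having an embedding of small norm. The ordinary Perceptron learns a noise-free majority vote over $n$ bits with at most $n^2$ mistakes and $O(n\log n)$ bits. Small regret is far more expensive.

**Theorem 12** *Let $\mathcal Z=\{-1,+1\}^n$, and let $\mathcal C$ consist of the majority votes over sets of coordinates of odd size. If $n\ge4\log_2T+14$ and $n+1\le S\le T$, then the optimal expected regret of an $S$-bit predictor lies between $\Omega(T/(\sqrt S\,L^3))$ and $O(nT/\sqrt S)$.*

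*Proof:* For the upper bound, store blocks of $\lfloor S/(n+1)\rfloor$ examples and run exponential weights as above, with $N\le2^n$.

For the lower bound, choose an odd $k$ with $2\log_2T+5\le k\le2\log_2T+7$. Since $n\ge2k$, there are at least $2^k$ sets of $k$ coordinates. Let $\pi$ be uniform on these sets, and let $\mu$ be uniform on $\mathcal Z$. For each set, let $f_i$ be its majority and $w_i$ its parity, with the sign chosen to make $\langle f_i,w_i\rangle_\mu$ positive. The formula for the top Fourier coefficient of majority [21, Ch. 5] gives

$$\kappa=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}} .$$

Also $\lambda\le2^{-k}\le1/(32T^2)$. Eq. (9) yields $2R\ge\theta T(\kappa-1/T)\ge\theta T\kappa/2$. ∎

Finally, the factor $\sqrt S$ in Theorem 6(a) is optimal up to logarithms. Take the parities on $n=\lceil\log_2T\rceil$ bits, with $n+1\le S\le T$. The block method has regret $R=O(LT/\sqrt S)$. Suppose that vectors as in Theorem 6(a) exist for the uniform $\mu$, with some bound $\Delta'$ in place of $\Delta$. For each parity $f$,

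$$1=\langle f,f\rangle_\mu\le\frac{\Delta'}{T}+\frac{\Delta'}{\sqrt T}\,\big\|\mathbb E_\mu[f\phi]\big\| .$$

By Parseval's identity, some $f$ has $\|\mathbb E_\mu[f\phi]\|^2\le2^{-n}\le1/T$. Hence $\Delta'\ge T/2$, which is $\Omega(\sqrt S/L)$ times $R+\sqrt T$.

The same exponent appears for $N\le T$ unstructured experts. Let $f_i(z)=z_i$ on the uniform cube, with $w_i=\sqrt{N/T}\,f_i$ and uniform $\pi$. Eq. (11) gives $R+\sqrt T=\Omega(\sqrt{NT/S}/L^{5/2})$. This recovers the rate of [6] up to logarithms and the additive $\sqrt T$.

## VI. Discussion

The Hilbert space view of [1] was introduced as a tool for designing predictors. Our results show that it also limits them. For a given distribution of contexts, no use of $S\ge\ln T$ bits improves on linear prediction by more than a factor of about $\sqrt S$, apart from an additive $\sqrt T$. For finite-state predictors and majority votes, storing raw blocks of data already has the optimal dependence on $S$.

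Three limitations deserve mention. First, the embedding comes from a minimax argument, and we make no claim that it can be computed efficiently. Second, we removed its dependence on $\mu$ only for $T\ge|\mathcal Z|^2$. Third, our results concern regret, so they do not constrain algorithms that only promise a mistake bound in terms of the hinge loss.

We leave two questions open. The sufficiency half of Corollary 10 gives up an $\eta$ fraction of the best competitor's advantage over random guessing, and we do not know whether this loss can always be avoided. Also, Theorem 3 has the quadratic dependence on the bias that was conjectured in [9], but it loses powers of $\log T$ and lacks the factor $n^2$ of that conjecture. It would be interesting to find a general statement that captures this factor as well.

## References

[1] O. Dekel, S. Shalev-Shwartz, and Y. Singer, "Individual sequence prediction using memory-efficient context trees," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

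[2] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] E. Meron and M. Feder, "Finite-memory universal prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] T. Gagie, "A nearly tight memory-redundancy trade-off for one-pass compression," arXiv:0708.1877, 2007.

[6] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou, "Memory bounds for the experts problem," in *STOC*, 2022.

[7] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," in *FOCS*, 2023.

[8] R. Raz, "A time-space lower bound for a large class of learning problems," in *FOCS*, 2017.

[9] S. Garg, P. K. Kothari, P. Liu, and R. Raz, "Memory-sample lower bounds for learning parity with noise," in *APPROX/RANDOM*, 2021.

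[10] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *COLT*, 2018.

[11] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770, 2026.

[12] J. Steinhardt, G. Valiant, and S. Wager, "Memory, communication, and statistical queries," in *COLT*, 2016.

[13] A. Gonen, S. Lovett, and M. Moshkovitz, "Towards a combinatorial characterization of bounded memory learning," arXiv:2002.03123, 2020.

[14] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman, "Complexity measures of sign matrices," *Combinatorica*, vol. 27, 2007.

[15] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *STOC*, 2020.

[16] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer, "Approximate resilience, monotonicity, and the complexity of agnostic learning," in *SODA*, 2015.

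[17] R. I. Arriaga and S. Vempala, "An algorithmic theory of learning: Robust concepts and random projection," *Machine Learning*, vol. 63, 2006.

[18] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[19] V. H. de la Peña, "A general class of exponential inequalities for martingales and ratios," *Ann. Probab.*, vol. 27, 1999.

[20] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[21] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix

*Proof of Lemma 1:* Let $\ell_t(v)=[1-x_t\langle v,\phi_t\rangle]_+$. On a round with an update,

$$\|v_t-u\|^2-\|v_{t+1}-u\|^2=2\rho x_t\langle u-v_t,\phi_t\rangle-\rho^2\|\phi_t\|^2\ge2\rho\big(\ell_t(v_t)-\ell_t(u)\big)-\rho^2\|\phi_t\|^2 .$$

On other rounds the left side is zero and $\ell_t(v_t)=0$, so the inequality between the two ends still holds. Sum over $t$ and use $1-x_tp_t\le\ell_t(v_t)$. ∎

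*Proof of Lemma 4:* We use Maurey's sampling argument at several scales, in the spirit of [20], together with a change of measure.

Let $J=\lceil\frac12\log_2T\rceil$. Fix $\beta\in\{1,\frac12,\dots,2^{-J}\}$ and let $m=\lceil128\beta^{-2}\ln(2T)\rceil$. By Hoeffding's inequality, an average of $m$ independent copies of a $[-2,2]$-valued variable is within $\beta/4$ of its mean with probability at least $1-1/T$.

For a tuple $\mathbf i=(i_1,\dots,i_m)$, let $B_t(\mathbf i)$ be the indicator of the event

$$\Big|\frac1m\sum_{k=1}^mu_t(i_k)\Big|\ge\frac{3\beta}4 .$$

Let $\bar B_t(\mathbf i)$ be its conditional mean given the first $t-1$ examples. The conditional mean of $e^{B_t-2\bar B_t}$ is $(1+(e-1)\bar B_t)e^{-2\bar B_t}\le1$. By Markov's inequality, with probability at least $1-T^{-4}$,

$$\mathbb E_{\mathbf i\sim\pi^m}\exp\sum_{t\in I}\big(B_t(\mathbf i)-2\bar B_t(\mathbf i)\big)\le T^4 .\tag{12}$$

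There are at most $T$ scales, so Eq. (12) holds for all of them with probability at least $1-T^{-3}$. Fix a sequence of examples for which it does.

Let $h$ be any test of mass $q\ge T^{-3}$, and define the distribution $\nu_i=\pi_ih(i)/q$. Then $\nu_i\le T^3\pi_i$, so Jensen's inequality and Eq. (12) give

$$\mathbb E_{\mathbf i\sim\nu^m}\sum_{t\in I}\big(B_t(\mathbf i)-2\bar B_t(\mathbf i)\big)\le(3m+4)L .\tag{13}$$

Put $s_t=\sum_i\nu_iu_t(i)=\langle u_t,h\rangle_\pi/q$. If $|s_t|\ge\beta$, then $\mathbb E_{\nu^m}B_t\ge1/2$ by the choice of $m$.

To bound $\mathbb E_{\nu^m}\bar B_t$, hold $h$ and $A_t$ fixed and replace example $t$ by a fresh one. By Eq. (4), the resulting value of $s_t$ has second moment at most $\lambda\|A_th\|_\pi^2/q^2\le4\lambda/q$. It therefore has magnitude at least $\beta/2$ with probability at most $16\lambda/(q\beta^2)$. When its magnitude is smaller, the sampled average reaches magnitude $3\beta/4$ with probability at most $1/T$. Hence

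$$\mathbb E_{\nu^m}\bar B_t\le\frac{16\lambda}{q\beta^2}+\frac1T .$$

Let $N_\beta$ be the number of $t\in I$ with $|s_t|\ge\beta$. Eq. (13) now gives

$$\frac{N_\beta}2\le\frac{32\lambda|I|}{q\beta^2}+2+(3m+4)L,\qquad\text{so}\qquad\beta^2N_\beta\le\frac{64\lambda|I|}{q}+O(L^2).$$

Since $|s_t|\le2$, each $t$ has either $|s_t|<2^{-J}\le T^{-1/2}$, or $\beta\le|s_t|\le2\beta$ for one of the $O(L)$ scales. Thus

$$\sum_{t\in I}s_t^2\le1+4\sum_\beta\beta^2N_\beta=O\big(L\lambda|I|/q+L^3\big).$$

Multiplying by $q^2$ proves the lemma. ∎

*Proof of Lemma 5:* We use the exponential inequality for conditionally symmetric martingales [19], whose short proof we include.

Fix one of the possible values $h$ with $q(h)\ge T^{-3}$. Let $Q(h)$ be the bound of Lemma 4 for it, and let $y_t=\langle u_t,h\rangle_\pi$. Given the past and $z_t$, the variable $y_t$ is a fixed number times a fair sign. Since $\cosh a\le e^{a^2/2}$, for every real $s$,

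$$\mathbb E_0\exp\Big(s\sum_{t\in I}y_t-\frac{s^2}2\sum_{t\in I}y_t^2\Big)\le1 .$$

Taking $s=\sqrt{8S/Q(h)}$ and applying Markov's inequality gives

$$\mathbb P_0\Big(\sum_{t\in I}y_t>\sqrt{8SQ(h)}\ \text{ and }\ \sum_{t\in I}y_t^2\le Q(h)\Big)\le e^{-4S}.$$

A union bound over the possible values of $h$ costs at most $2^Se^{-4S}\le T^{-3}$. A test of mass below $T^{-3}$ always has $\sum_{t\in I}y_t\le2|I|T^{-3}$. Together with Lemma 4, this shows that outside an event of probability $2T^{-3}$, every possible value of $h$ satisfies

$$\sum_{t\in I}\langle u_t,h\rangle_\pi\le\sqrt{8C_1S}\,L^{3/2}\big(\sqrt{\lambda|I|q(h)}+q(h)\big)+2|I|T^{-3}.$$

On the exceptional event the sum is at most $2|I|$. Take expectations and use the concavity of the square root. ∎

*Proof of Lemma 7:* We may assume that $\mu$ has full support, by setting $\phi=0$ outside the support. Let $\mathcal K$ be the compact convex set of positive semidefinite matrices $K$ on $\mathcal Z$ with $\mathbb E_\mu K(z,z)\le1$. Write

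$$K[w]=\sum_{z,z'}\mu(z)\mu(z')K(z,z')w(z)w(z').$$

If $\|\psi\|_\mu\le1$, then $K=\psi\psi^\top$ lies in $\mathcal K$ and has $K[w]=\langle w,\psi\rangle_\mu^2$. The hypothesis therefore implies that, for every finite list of pairs $(f_i,w_i)$ and every $\pi$,

$$\min_{K\in\mathcal K}\sum_i\pi_i\big(\langle f_i,w_i\rangle_\mu-\Gamma K[w_i]\big)\le\kappa-\Gamma\lambda\le\alpha .$$

The sum is affine in $K$ and in $\pi$. By the minimax theorem, a single $K$ makes every term in parentheses at most $\alpha$. Each such constraint defines a closed subset of $\mathcal K$. By compactness, some $K\in\mathcal K$ satisfies

$$\langle f,w\rangle_\mu-\Gamma K[w]\le\alpha\qquad\text{for all }f\in\mathcal C\text{ and }w\in[-1,1]^{\mathcal Z}.\tag{14}$$

Factor $K(z,z')=\langle\phi(z),\phi(z')\rangle$. Then $\mathbb E_\mu\|\phi\|^2\le1$ and $K[w]=\|\mathbb E_\mu[w\phi]\|^2$.

Given $f$, let $w^\star$ maximize the left side of Eq. (14) over the cube, and set $g_f=2\Gamma\,\mathbb E_\mu[w^\star\phi]$. The gradient of that left side at $w^\star$, with respect to $\langle\cdot,\cdot\rangle_\mu$, is $e_f=f-\langle g_f,\phi\rangle$. By first-order optimality, $w^\star$ also maximizes $\langle e_f,w\rangle_\mu$ over the cube. Hence

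$$\mathbb E_\mu|e_f|=\langle e_f,w^\star\rangle_\mu=\langle f,w^\star\rangle_\mu-2\Gamma K[w^\star]\le\alpha-\Gamma K[w^\star]=\alpha-\frac{\|g_f\|^2}{4\Gamma}.$$

This is the claimed inequality. ∎
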